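# Optimal Rates for Operator-Valued Kernels, and Kernels for Which No Regularized Least-Squares Algorithm Attains Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with outputs in a separable Hilbert space. The regression function satisfies a source condition of order $1\le c\le 2$ in the reproducing kernel Hilbert space of a bounded operator-valued kernel, and the noise has bounded conditional variance. For every such kernel, every marginal distribution and every sample size $\ell$, we determine the minimax risk up to a factor depending only on the signal-to-noise ratio. It is given by a variational quantity that replaces the effective dimension and is not determined by the eigenvalues of the kernel. For kernels of bounded trace, an algorithm that does not know the marginal attains this risk, up to an additive term of order $(\log \ell/\ell)^c$. Every faster rate fails on some fixed distribution.

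We then show that the optimality of regularized least squares, proved by Caponnetto and De Vito for finitely many outputs, does not extend to infinitely many. For $b>1$ and $0<p<1$ we construct a kernel on a countable input space, satisfying their assumptions with eigenvalues $n^{-b}$, whose minimax rate is $\ell^{-bc/(bc+p)}$. On this problem least squares cannot beat $\ell^{-bc/(bc+1)}$, with any hypothesis space and any penalty chosen independently of the outputs.

*Key words and phrases:* Learning theory, Operator-valued kernels, Multitask learning, Minimax rates, Least squares.

## 1. Introduction

This paper concerns the best possible rate for learning a vector-valued function with an operator-valued kernel, and whether the regularized least-squares (RLS) algorithm attains it.

Caponnetto and De Vito [3] analyzed RLS for kernels of bounded trace and outputs in any separable Hilbert space $Y$. Suppose that the eigenvalues of the kernel decay as $n^{-b}$ and the target satisfies a source condition of order $c$. They obtained the rate $\ell^{-bc/(bc+1)}$, up to a logarithm for $c=1$, and identified the effective dimension as the quantity responsible for it. Their matching lower bound requires $\dim Y<\infty$, and it deteriorates as the dimension grows. It therefore leaves open the cases of functional outputs and of a number of tasks that grows with the sample.

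Later lower bounds with infinite-dimensional outputs use additional structure. Li, Meunier, Mollenhauer and Gretton [12], [13] treat separable kernels $k(x,t)B$. Projecting on one output direction reduces their problem to a scalar one, and RLS and other spectral algorithms [14] are then optimal in the range considered here. Other works prescribe the noise model and study particular classes of operators [1], [9], [19]. To our knowledge, the minimax rate for a general operator-valued kernel, with noise constrained only through its norm in $Y$, has not been determined in the literature.

We determine this rate when the regression function belongs to the hypothesis space. The effective dimension is a trace, so it charges for noise in all output directions at once. Noise of bounded norm cannot be large in all directions. The correct quantity uses an operator norm at each input, and it must be minimized over all linear smoothers, including those that are not self-adjoint. We call it the *smoothing dimension*.

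Theorems 1 and 2 show that the smoothing dimension gives the minimax risk for every bounded kernel, marginal and sample size. The two bounds differ by a factor depending only on the signal-to-noise ratio, and no eigenvalue decay is assumed. For kernels of bounded trace, a convex program built from the observed inputs attains the same bound, up to a term of order $(\log\ell/\ell)^c$. Theorem 3 gives the corresponding individual lower rates, in probability.

Theorem 4 shows that least squares can miss the optimal rate by a power of $\ell$, and that no change of regularizer repairs this. The mechanism is simple. Let $N$ parameters enter one large task, and let them also be shared out among small tasks with $d$ parameters each. Unit noise placed on the large task causes an error $N/\ell$. The small tasks together cause an error of order at most $d/\ell$, however the noise is divided among them. A good algorithm therefore predicts the large task from the small ones and ignores its own observations. This is an oblique projection, whereas every penalized least-squares fit is a monotone function of the outputs.

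Least squares over a prescribed constraint set has long been known to be suboptimal in some problems [2], [5], [18]. Theorem 4 gives one ellipsoid, on a countable input space, for which all hypothesis spaces and all output-independent penalties fail. They fail even if an oracle selects the best result from a superpolynomial number of candidates.

Several of our tools have a long history. The comparison of linear estimators with Gaussian priors on ellipsoids goes back to Pinsker [17]; see also [6]. Pathak, Wainwright and Xiao [16] used it to obtain a variational formula for random designs with scalar outputs. Juditsky and Nemirovski [11] considered fixed finite-dimensional designs with a noise covariance in a convex set, and showed that linear estimators found by convex programming are optimal up to logarithms. These two works are the closest to Theorems 1 and 2, and our algorithm applies the second principle to the empirical design. One step of the minimax lower bound follows the multivariate van Trees inequality [7]. The proof of Theorem 4 uses an approximate form of Minty's observation that a monotone set is a Lipschitz graph [15].

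Section 2 introduces the learning problem and the class of monotone algorithms. Section 3 gives the assumptions, the priors and the smoothing dimension. The four theorems are stated in Section 4 and proved in Section 5.

## 2. Learning from Examples

The input space $X$ is a Polish space and the output space $Y$ is a real separable Hilbert space. A training set $\mathbf z=(\mathbf x,\mathbf y)=((x_1,y_1),\dots,(x_\ell,y_\ell))$ is drawn i.i.d. from a distribution $\rho$ on $X\times Y$ with marginal $\nu$ on $X$. We write $L^2=L^2(X,\nu;Y)$, with norm $\|\cdot\|_\nu$. The expected risk and the regression function are

$$\mathcal E[f]=\int\|f(x)-y\|_Y^2\,d\rho(x,y),\qquad f_\rho(x)=\mathbb E[y\mid x],$$

so that $\mathcal E[f]-\mathcal E[f_\rho]=\|f-f_\rho\|_\nu^2$.

A learning algorithm is a sequence of measurable maps $\mathbf z\mapsto f_{\mathbf z}\in L^2$, one for each $\ell$. A *prior* is a set $\mathcal P$ of distributions, and its minimax risk is

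$$\mathcal R_\ell(\mathcal P)=\inf_{f_{\mathbf z}}\ \sup_{\rho\in\mathcal P}\ \mathbb E\,\|f_{\mathbf z}-f_\rho\|_\nu^2 .$$

Our upper bounds hold in expectation and our lower bounds hold in probability. The resulting rates are therefore optimal in both senses.

In a minimax lower bound the unfavourable distribution may change with $\ell$. In an *individual* lower bound [8], [3] it may depend on the algorithm, but it is the same for all $\ell$.

By a regularized least-squares algorithm we mean any rule

$$f_{\mathbf z}\in\operatorname*{argmin}_{f\in\mathcal F}\Big\{\frac1\ell\sum_{i=1}^\ell\|f(x_i)-y_i\|_Y^2+\Omega(f)\Big\}. \tag{1}$$

Here $\mathcal F$ is an arbitrary set of functions from $X$ to $Y$, and $\Omega:\mathcal F\to\mathbb R$ is arbitrary. Both may depend on $\ell$, $\nu$ and $\mathbf x$, but not on $\mathbf y$. The algorithm of [3] is the case $\mathcal F=\mathcal H$, $\Omega(f)=\lambda\|f\|_{\mathcal H}^2$.

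We call an algorithm *monotone* if, for all $\mathbf x,\mathbf y,\mathbf y'$,

$$\sum_{i=1}^\ell\big\langle f_{(\mathbf x,\mathbf y')}(x_i)-f_{(\mathbf x,\mathbf y)}(x_i),\ y_i'-y_i\big\rangle_Y\ge0. \tag{2}$$

Every rule (1) is monotone. To see this, compare each of the two minimizers with the other in its own criterion and add the two inequalities. The penalties cancel and (2) remains. Spectral algorithms with a nonnegative filter are monotone too, for any kernel, because their fitted values are the image of $\mathbf y$ under a positive operator.

## 3. Notations and Assumptions

For operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Hilbert–Schmidt and trace norms.

**Hypothesis 1.** *The space $\mathcal H$ is a separable Hilbert space of measurable functions from $X$ to $Y$. There are bounded operators $K_x:Y\to\mathcal H$ such that $f(x)=K_x^*f$. The kernel $K(x,t)=K_x^*K_t$ satisfies $\|K(x,x)\|\le\kappa$ for all $x$.*

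**Hypothesis 2.** *Moreover, $\operatorname{Tr}K(x,x)\le\kappa$ for all $x$.*

Hypothesis 1 is always in force. Hypothesis 2 is the assumption on the kernel made in [3], and we invoke it only where stated.

Let $\iota:\mathcal H\to L^2$ be the canonical map, and set

$$T=\iota^*\iota,\qquad T_x=K_xK_x^*,\qquad T_{\mathbf x}=\frac1\ell\sum_{i=1}^\ell T_{x_i}.$$

Then $T=\int T_x\,d\nu(x)$ in the weak sense and $\|T\|\le\kappa$. We exclude the trivial case $T=0$. When $T$ is compact, its eigenvalues are denoted by $t_1\ge t_2\ge\cdots$.

**Definition 1.** Fix $R,\sigma>0$. Given a marginal $\nu$ and $1\le c\le2$, the prior $\mathcal P(\nu,c)$ consists of the distributions $\rho$ with marginal $\nu$ such that

(i) $f_\rho=T^{(c-1)/2}g$ for some $g\in\mathcal H$ with $\|g\|_{\mathcal H}^2\le R$;

(ii) $\mathbb E[\|y-f_\rho(x)\|_Y^2\mid x]\le\sigma^2$ almost surely.

We put

$$S=\sqrt R\,\iota\,T^{(c-1)/2}:\mathcal H\to L^2,\qquad S_x=\sqrt R\,K_x^*T^{(c-1)/2}:\mathcal H\to Y .$$

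The admissible regression functions are the functions $Sg$ with $\|g\|_{\mathcal H}\le1$. They satisfy $(Sg)(x)=S_xg$ and $\|S_xg\|_Y^2\le\kappa^cR$.

**Remark 1.** The prior $\mathcal P(b,c)$ of [3] allows every marginal with $\alpha\le n^bt_n\le\beta$. It imposes (i) on the minimizer $f_{\mathcal H}$ of $\mathcal E$ over $\mathcal H$, and the error is measured by $\mathcal E[f]-\mathcal E[f_{\mathcal H}]$. With $\xi=y-f_{\mathcal H}(x)$, its noise condition is

$$\mathbb E\Big[e^{\|\xi\|_Y/M}-\frac{\|\xi\|_Y}{M}-1\ \Big|\ x\Big]\le\frac{\Sigma^2}{2M^2}. \tag{3}$$

Condition (3) implies $\mathbb E[\|\xi\|_Y^2\mid x]\le\Sigma^2$. Conversely, a centered Gaussian $\xi$ with $\mathbb E\|\xi\|_Y^2\le\sigma^2$ satisfies $\mathbb E\|\xi\|_Y^m\le m!\,\sigma^m/2$ for $m\ge2$, by Jensen's inequality. It therefore satisfies (3) if $\sigma\le\min(M,\Sigma)/2$. All our lower bounds use conditionally Gaussian noise, so they also hold under (3).

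We now define the quantity that governs the rates. A *smoother* is a weakly measurable family of bounded operators $G(x):Y\to L^2$ with

$$D(G)=\int_X\|G(x)\|^2\,d\nu(x)<\infty .$$

It acts on $L^2$ by $\overline Gf=\int G(x)f(x)\,d\nu(x)$. The Cauchy–Schwarz inequality gives $\|\overline G\|^2\le D(G)$.

**Definition 2.** The *smoothing dimension* at accuracy $\varepsilon$ is

$$\mathcal D(\varepsilon)=\inf\{D(G):\ \|S-\overline GS\|\le\varepsilon\}.$$

For $s>0$ we set

$$\Phi(s)=\inf_{\varepsilon>0}\{\varepsilon^2+s\,\mathcal D(\varepsilon)\}=\inf_G\{\|S-\overline GS\|^2+s\,D(G)\}. \tag{4}$$

The function $\Phi$ depends on $K$, $\nu$, $c$ and $R$. It satisfies $\Phi(as)\le a\Phi(s)$ for $a\ge1$. Proposition 1 gives a dual formula for it.

**Remark 2.** Suppose $t_n\asymp n^{-b}$ and $\dim Y=d<\infty$. Proposition 2 gives, for small $s$,

$$(s/d)^{bc/(bc+1)}\lesssim\Phi(s)\lesssim s^{bc/(bc+1)}.$$

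For fixed $d$ this is the rate of [3].

Suppose instead that $K(x,t)=k(x,t)B$, where $\|B\|=1$ is an eigenvalue of $B$. Let $(\mu_n,\psi_n)$ be the eigenpairs of $k$. The smoother $G(x)y=\sum_{n\le m}\psi_n(x)\psi_n(\cdot)y$ has $D(G)=m$, so $\Phi(s)\le R\mu_{m+1}^c+sm$. Proposition 2(i) gives $\Phi(s)\ge\frac12\min(R\mu_m^c,sm)$. Thus only the scalar kernel matters, in agreement with [13].

## 4. Upper and Lower Rates

We first describe the algorithm for an unknown marginal. Assume Hypothesis 2, and let

$$\lambda=\frac{80\,\kappa\log(2\ell)}{\ell},\qquad U_{\mathbf x}=T_{\mathbf x}+\lambda .$$

For bounded operators $W_1,\dots,W_\ell:Y\to\mathcal H$, consider the convex functional

$$\Gamma_{\mathbf x}(W)=R\,\Big\|U_{\mathbf x}^{1/2}\Big(I-\frac1\ell\sum_{i}W_iK_{x_i}^*\Big)U_{\mathbf x}^{(c-1)/2}\Big\|^2+\frac{\sigma^2}{\ell^2}\sum_{i}\|U_{\mathbf x}^{1/2}W_i\|^2 . \tag{5}$$

Choose $W=W(\mathbf x)$ with $\Gamma_{\mathbf x}(W)\le2\inf\Gamma_{\mathbf x}$, and define

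$$f_{\mathbf z}^{\star}=\frac1\ell\sum_{i=1}^\ell W_iy_i\in\mathcal H. \tag{6}$$

The choice can be made measurably. The infimum is positive and, because each $K_x$ is compact, it can be taken over a fixed countable set of tuples of finite-rank operators. One selects the first admissible tuple. The algorithm uses $K,\kappa,c,R,\sigma$, and no information about $\nu$.

**Theorem 1.** *Let $1\le c\le2$ and $\ell\ge1$, and let $\nu$ be any marginal.*

(i) *Under Hypothesis 1,*

$$\mathcal R_\ell(\mathcal P(\nu,c))\le\Big(1+\frac{\kappa^cR}{\sigma^2}\Big)\Phi\Big(\frac{\sigma^2}{\ell}\Big).$$

(ii) *Under Hypotheses 1 and 2, for every $\rho\in\mathcal P(\nu,c)$,*

$$\mathbb E\,\|f_{\mathbf z}^\star-f_\rho\|_\nu^2\le C_c\Big[\Big(1+\frac{\kappa^cR}{\sigma^2}\Big)\Phi\Big(\frac{\sigma^2}{\ell}\Big)+R\Big(\frac{\kappa\log(2\ell)}{\ell}\Big)^c\Big],$$

*where $C_c$ depends only on $c$.*

The next theorem gives the matching lower bound. It applies even to algorithms that know $\nu$.

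**Theorem 2.** *Assume Hypothesis 1, and let $1\le c\le2$ and $\ell\ge1$. For every marginal $\nu$, every algorithm and every $\tau>0$,*

$$\sup_{\rho\in\mathcal P(\nu,c)}\mathbb P\Big[\|f_{\mathbf z}-f_\rho\|_\nu^2>\tau\,\Phi\Big(\frac{\sigma^2}{\ell}\Big)\Big]\ge1-5\sqrt\tau .$$

*Moreover,*

$$\mathcal R_\ell(\mathcal P(\nu,c))\ge\frac1{75}\,\Phi\Big(\frac{\sigma^2}{\ell}\Big).$$

Hence $\Phi(\sigma^2/\ell)$ is the optimal rate, whatever the dimension of $Y$. Under Hypothesis 2, Proposition 2 gives $\Phi(\sigma^2/\ell)\ge\frac12\min(Rt_1^c,\sigma^2/\ell)$. The algorithm (6) therefore has the optimal rate for every marginal when $c>1$. When $c=1$ it has the optimal rate whenever that rate is at least of order $\log\ell/\ell$.

No faster rate is possible even for fixed distributions.

**Theorem 3.** *Assume Hypothesis 1, and let $1\le c\le2$. Let $a_\ell>0$ satisfy $\liminf_\ell a_\ell/\Phi(\sigma^2/\ell)=0$. Then for every learning algorithm there is a single $\rho\in\mathcal P(\nu,c)$ such that*

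$$\limsup_{\ell\to\infty}\ \mathbb P_{\mathbf z\sim\rho^\ell}\big[\|f_{\mathbf z}-f_\rho\|_\nu^2>a_\ell\big]=1 .$$

The individual lower rate of [3] holds in expectation, for finite-dimensional $Y$, with an arbitrarily small loss in the exponent. Theorem 3 removes these three restrictions.

Our last result compares least squares with the optimal rate.

**Theorem 4.** *Let $b>1$ and $0<p\le1$, and let $Y$ be infinite dimensional. There are a countable space $X$, a kernel satisfying Hypotheses 1 and 2, and a marginal $\nu$ with $t_n=n^{-b}$, such that the following hold for all $1\le c\le2$ and $R,\sigma>0$.*

(i) *We have $\mathcal R_\ell(\mathcal P(\nu,c))\asymp\ell^{-bc/(bc+p)}$, and the algorithm (6) attains this rate.*

(ii) *There is $\gamma>0$ with the following property. If $\mathcal M_\ell$ is a family of at most $\exp(\gamma\,\ell^{1/(bc+1)})$ monotone algorithms, then*

$$\lim_{\ell\to\infty}\ \sup_{\rho\in\mathcal P(\nu,c)}\mathbb P\Big[\min_{f\in\mathcal M_\ell}\|f_{\mathbf z}-f_\rho\|_\nu^2>\gamma\,\ell^{-bc/(bc+1)}\Big]=1 .$$

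(iii) *On the prior $\mathcal P(b,c)$ of [3], with $\alpha=\beta=1$ and any $M,\Sigma,R$, the minimax rate is again $\ell^{-bc/(bc+p)}$, and (ii) again holds.*

The eigenvalues do not depend on $p$. So a single spectrum, and hence a single effective dimension, is compatible with every minimax exponent in $[\frac{bc}{bc+1},1)$.

For $p<1$, every algorithm of the form (1) is suboptimal by a power of $\ell$. Because of the minimum in (ii), the same is true of any data-driven choice among polynomially many kernels, penalties and regularization parameters. The exponent in (ii) is sharp, since RLS attains it by [3, Theorem 1]. For $c=1$, as $b\downarrow1$ and $p\downarrow0$, the two rates approach $\ell^{-1/2}$ and $\ell^{-1}$.

## 5. Proofs

### 5.1. Preliminary Results

For a nonzero finite-rank operator $A:\mathcal H\to L^2$, let

$$\Psi_s(A)=\frac{(\operatorname{Tr}A^*S)^2}{\|A\|_1^2+s^{-1}\int\|S_xA^*\|_1^2\,d\nu(x)} .$$

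**Proposition 1.** *We have $\Phi(s)=\sup_A\Psi_s(A)$, and the infimum over $G$ in (4) is attained.*

*Proof.* For every smoother $G$,

$$\operatorname{Tr}A^*S=\operatorname{Tr}A^*(S-\overline GS)+\int\operatorname{Tr}\big(G(x)S_xA^*\big)\,d\nu(x).$$

The absolute value of the right-hand side is at most

$$\|A\|_1\|S-\overline GS\|+\int\|G(x)\|\,\|S_xA^*\|_1\,d\nu(x).$$

By the Cauchy–Schwarz inequality, $\Psi:=\sup_A\Psi_s(A)\le\Phi(s)$.

For the converse we use two standard dualities. The dual of the trace class is the space of bounded operators. For a separable Banach space $E$, the dual of $L^2(\nu;E)$ is isometric to the space of weak\*-measurable maps $X\to E^*$ with square-integrable norm [4, Section 1.5].

Consider pairs $(A,(M_x)_{x\in X})$ of trace-class operators $A:\mathcal H\to L^2$ and $M_x:L^2\to Y$, with squared norm

$$\|A\|_1^2+s^{-1}\int\|M_x\|_1^2\,d\nu(x).$$

On the subspace where $A$ has finite rank and $M_x=S_xA^*$, the linear functional $\operatorname{Tr}A^*S$ has norm $\sqrt\Psi$. Extend it by the Hahn–Banach theorem. We obtain a bounded operator $B$ and a smoother $G$ such that $\|B\|^2+sD(G)=\Psi$ and

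$$\operatorname{Tr}A^*S=\operatorname{Tr}A^*B+\operatorname{Tr}A^*\overline GS$$

for all $A$ of finite rank. Hence $B=S-\overline GS$, and $G$ attains the value $\Psi$ in (4). □

**Proposition 2.**

(i) *Let $\varphi_1,\dots,\varphi_m$ be eigenfunctions of $T$, orthonormal in $L^2$, with eigenvalues at least $t>0$. Suppose that for each $x$ the vectors $\varphi_n(x)$ span a space of dimension at most $d$. Then $\Phi(s)\ge\frac12\min(Rt^c,\,sm/d)$.*

(ii) *If $T$ is compact, then $\Phi(s)\le Rt_{m+1}^c+sm$ for every $m$.*

*Proof.* (i) Let $\tau_n$ be the eigenvalue of $\varphi_n$. The vectors $h_n=\sqrt{\tau_n}\,\varphi_n$ are orthonormal in $\mathcal H$, and $Sh_n=(R\tau_n^c)^{1/2}\varphi_n$. Take

$$A=\sum_{n\le m}(R\tau_n^c)^{-1/2}\langle\cdot,h_n\rangle_{\mathcal H}\,\varphi_n .$$

Then $\operatorname{Tr}A^*S=m$ and $\|A\|_1^2\le m^2/(Rt^c)$. The operator $S_xA^*$ maps $\varphi_n$ to $\varphi_n(x)$ and has rank at most $d$. Therefore

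$$\int\|S_xA^*\|_1^2\,d\nu\le d\int\|S_xA^*\|_2^2\,d\nu=dm,$$

and Proposition 1 gives the claim.

(ii) Take $G(x)y=\sum_{n\le m}\langle y,\varphi_n(x)\rangle_Y\,\varphi_n$, where the $\varphi_n$ are the leading eigenfunctions, normalized in $L^2$. Then $D(G)\le m$ and $\|S-\overline GS\|^2=Rt_{m+1}^c$. □

We shall use the Bernstein inequality of Hsu, Kakade and Zhang [10]. Let $\zeta_1,\dots,\zeta_\ell$ be i.i.d. centered symmetric matrices with $\|\zeta_1\|\le L$, $\|\mathbb E\zeta_1^2\|\le V$ and $\operatorname{Tr}\mathbb E\zeta_1^2\le kV$. Then, for $t>0$,

$$\mathbb P\Big[\Big\|\frac1\ell\sum_i\zeta_i\Big\|>\sqrt{\frac{2Vt}{\ell}}+\frac{Lt}{3\ell}\Big]\le\frac{2kt}{e^t-t-1}. \tag{7}$$

The bound does not involve the dimension. It extends to self-adjoint Hilbert–Schmidt operators by compression to increasing finite-dimensional subspaces.

**Proposition 3.** *Assume Hypothesis 2 and let $U=T+\lambda$. With probability at least $1-\ell^{-4}$,*

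$$\tfrac12U\le U_{\mathbf x}\le\tfrac32U .$$

*Proof.* Let $L=\kappa/\lambda$. The operator $\eta_x=U^{-1/2}T_xU^{-1/2}$ is positive, has trace at most $L$, and satisfies $\mathbb E\eta_x\le I$. For $\zeta_i=\eta_{x_i}-\mathbb E\eta_x$ we thus have $\|\zeta_i\|\le L$ and $\mathbb E\zeta_i^2\le L\,\mathbb E\eta_x$. So (7) applies with $V=k=L$.

Take $t=5\log(2\ell)$, so that $Lt=\ell/16$. The threshold in (7) is $8^{-1/2}+1/48<1/2$. Since $e^t-t-1\ge16\ell^5$, the probability is at most $\ell^{-4}$. □

**Proposition 4.** *Let $W$ be a finite-dimensional Gaussian vector in a Hilbert space, with $V=\mathbb E\|W-\mathbb EW\|^2>0$. For every point $u$ and every $t>0$,*

$$\mathbb P[\|W-u\|^2\le t]\le\sqrt{et/V}.$$

*If $W$ is standard Gaussian in $\mathbb R^N$, this probability is at most $(et/N)^{N/2}$.*

*Proof.* Let $V_k$ be the eigenvalues of the covariance. For $a>0$, Gaussian integration gives

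$$\mathbb E\,e^{-a\|W-u\|^2}\le\prod_k(1+2aV_k)^{-1/2}.$$

The product is at most $(2aV)^{-1/2}$ in general, and at most $(2a)^{-N/2}$ in the standard case. Apply Markov's inequality with $a=1/(2t)$ and $a=N/(2t)$, respectively. □

### 5.2. Upper Rates

Let $G$ attain $\Phi(\sigma^2/\ell)$, and write $\varepsilon=\|S-\overline GS\|$ and $D=D(G)$.

*Proof of Theorem 1(i).* The estimator $f_{\mathbf z}=\frac1\ell\sum_iG(x_i)y_i$ has mean $\overline Gf_\rho$. Since $\mathbb E[\|y\|_Y^2\mid x]\le\sigma^2+\kappa^cR$,

$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\nu^2\le\|f_\rho-\overline Gf_\rho\|_\nu^2+\frac1\ell\,\mathbb E\|G(x)y\|_\nu^2\le\varepsilon^2+\frac{(\sigma^2+\kappa^cR)D}{\ell}. \tag{8}$$

The claim follows because $\varepsilon^2+\sigma^2D/\ell=\Phi(\sigma^2/\ell)$. □

*Proof of Theorem 1(ii).* Put $r=(c-1)/2$. Let $\Gamma$ be the functional (5) with $U=T+\lambda$ in place of $U_{\mathbf x}$.

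*Step 1: the conditional risk.* Given $\mathbf x$, the vectors $y_i-f_\rho(x_i)$ are independent and centered, with variance at most $\sigma^2$. Also $T\le U$, and $f_\rho=U^rg'$ for some $g'$ with $\|g'\|_{\mathcal H}^2\le R$. The bias–variance decomposition gives

$$\mathbb E[\|f_{\mathbf z}^\star-f_\rho\|_\nu^2\mid\mathbf x]\le\Gamma(W).$$

Suppose $\omega^{-1}U\le U_{\mathbf x}\le\omega U$. The function $t^{c-1}$ is operator monotone, so

$$\omega^{-c}\,\Gamma\le\Gamma_{\mathbf x}\le\omega^c\,\Gamma .$$

On the event of Proposition 3 we can take $\omega=2$, which gives $\Gamma(W)\le32\inf\Gamma$. For every $\mathbf x$ we can take $\omega=1+\kappa/\lambda\le2\ell$, which gives

$$\Gamma(W)\le2\omega^c\,\Gamma_{\mathbf x}(0)\le2\omega^cR(\kappa+\lambda)^c=2\omega^{2c}R\lambda^c\le32\,\ell^4R\lambda^c .$$

Combining the two cases,

$$\mathbb E\|f_{\mathbf z}^\star-f_\rho\|_\nu^2\le32\,\mathbb E\inf\Gamma+32R\lambda^c. \tag{9}$$

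*Step 2: a competitor.* Let $P$ be the spectral projection of $T$ on $[\lambda,\infty)$, and let $\Lambda=T^{-1}P\iota^*:L^2\to\mathcal H$. Then $\Lambda\iota=P$ and $\Lambda\Lambda^*=T^{-1}P$, so $\|U^{1/2}\Lambda\|^2\le2$.

We evaluate $\Gamma$ at $W_i=\Lambda G(x_i)$. Its second term has expectation at most $2\sigma^2D/\ell$. For the first term, put $\widehat G=\frac1\ell\sum_iG(x_i)K_{x_i}^*$ and write

$$I-\Lambda\widehat G=(I-P)+\Lambda(\iota-\overline G\iota)+\Lambda(\overline G\iota-\widehat G). \tag{10}$$

*Step 3: the three terms of (10).* The spectral theorem gives

$$\|U^{1/2}(I-P)U^r\|^2\le4\lambda^c. \tag{11}$$

Let $B=\iota-\overline G\iota$. If $c=1$, then $R\|BU^r\|^2=\varepsilon^2$. If $c>1$, we use

$$U^{2r}\le2T^{2r}+2\lambda^{2r}(I-P),\qquad\|B(I-P)\|\le(1+\sqrt D)\sqrt\lambda,$$

and obtain

$$R\|BU^r\|^2\le2\varepsilon^2+4R(1+D)\lambda^c. \tag{12}$$

Finally, the operators $G(x_i)K_{x_i}^*$ are i.i.d. with mean $\overline G\iota$. By Hypothesis 2, $\|G(x)K_x^*\|_2^2\le\kappa\|G(x)\|^2$. Hence

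$$\mathbb E\|(\overline G\iota-\widehat G)U^r\|^2\le(\kappa+\lambda)^{c-1}\,\mathbb E\|\overline G\iota-\widehat G\|_2^2\le\frac{(\kappa+\lambda)^{c-1}\kappa D}{\ell}. \tag{13}$$

We always have $\lambda\le56\kappa$. For $c>1$ we also have $\lambda^c\le C_c\kappa^c/\ell$. Thus (10)–(13) yield

$$\mathbb E\inf\Gamma\le C_c\Big[\varepsilon^2+\frac{(\sigma^2+\kappa^cR)D}{\ell}+R\lambda^c\Big].$$

Substituting this in (9) proves the theorem. □

### 5.3. Minimax Lower Rate

An operator $A$ in the dual formula determines both a distribution on regression functions and a noise covariance. Let $A:\mathcal H\to L^2$ have finite rank, with $\|A\|_1=1$ and $\operatorname{Tr}A^*S\ne0$. Put

$$|A|=(A^*A)^{1/2},\qquad M_x=S_xA^*,\qquad C_x=\sigma^2\,\frac{(M_xM_x^*)^{1/2}}{\|M_x\|_1},$$

with $C_x=0$ if $M_x=0$. Then $\operatorname{Tr}|A|=1$ and $\operatorname{Tr}C_x\le\sigma^2$.

For $0<w\le1$, consider the experiment

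$$g\sim\mathcal N(0,w|A|),\qquad x_i\sim\nu,\qquad y_i=S_{x_i}g+\xi_i,\qquad \xi_i\mid x_i\sim\mathcal N(0,wC_{x_i}). \tag{14}$$

The pairs $(x_i,\xi_i)$ are independent of each other and of $g$.

**Proposition 5.** *In the experiment (14), every estimator $f_{\mathbf z}$, possibly randomized, satisfies*

$$\mathbb P\big[\|f_{\mathbf z}-Sg\|_\nu^2\le t\big]\le\sqrt{\frac{e\,t}{w\,\Psi_{\sigma^2/\ell}(A)}}\qquad\text{for all }t>0 .$$

*Proof.* The vector $g$ lies in the finite-dimensional space $E=\operatorname{Ran}A^*$. We restrict $S$, $S_x$ and $A$ to $E$. The operator $|A|$ is invertible on $E$. The range of $C_x$ is $\operatorname{Ran}M_x=S_xE$, and $C_x^{-1}$ denotes the inverse on this range.

Given $\mathbf z$, the vector $g$ is Gaussian on $E$ with inverse covariance

$$Q=\frac1w\Big(|A|^{-1}+\sum_iS_{x_i}^*C_{x_i}^{-1}S_{x_i}\Big).$$

Since $\operatorname{Tr}(A|A|^{-1}A^*)=1$ and $\operatorname{Tr}(M_x^*C_x^{-1}M_x)=\|M_x\|_1^2/\sigma^2$,

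$$\operatorname{Tr}(AQA^*)=\frac1w\Big(1+\frac1{\sigma^2}\sum_i\|M_{x_i}\|_1^2\Big). \tag{15}$$

The conditional variance of $Sg$ is $V=\operatorname{Tr}(SQ^{-1}S^*)$. Apply the Cauchy–Schwarz inequality to $SQ^{-1/2}$ and $AQ^{1/2}$ in the Hilbert–Schmidt product:

$$(\operatorname{Tr}A^*S)^2\le V\,\operatorname{Tr}(AQA^*).$$

Together with (15), this gives $\mathbb E[1/V]\le1/(w\Psi_{\sigma^2/\ell}(A))$.

By Proposition 4, the conditional probability of the event in question, given $\mathbf z$ and the randomization, is at most $\sqrt{et/V}$. Jensen's inequality completes the proof. □

*Proof of Theorem 2.* Write $\Phi=\Phi(\sigma^2/\ell)$. By Proposition 1, $\Phi>0$, and there is $A$ with $\|A\|_1=1$ and $\Psi_{\sigma^2/\ell}(A)\ge\frac34\Phi$. Take $w=1/3$ in (14).

For fixed $g$, the sample is i.i.d. from a distribution $\rho_g$ with regression function $Sg$. If $\|g\|_{\mathcal H}\le1$, then $\rho_g\in\mathcal P(\nu,c)$. By Markov's inequality this happens with probability at least $2/3$.

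Let $\mu$ be the law of $g$ conditioned on $\|g\|_{\mathcal H}\le1$. Proposition 5 gives

$$\int\mathbb P_{\mathbf z\sim\rho_g^\ell}\big[\|f_{\mathbf z}-Sg\|_\nu^2\le\tau\Phi\big]\,d\mu(g)\le\frac32\sqrt{4e\tau}\le5\sqrt\tau .$$

This proves the first claim. The measure $\mu$ does not depend on $\tau$, so the $\mu$-average of the risk is at least

$$\Phi\int_0^{1/25}(1-5\sqrt\tau)\,d\tau=\frac{\Phi}{75}.\qquad\square$$

### 5.4. Individual Lower Rate

We superpose the unfavourable experiments for a sparse sequence of sample sizes.

*Proof of Theorem 3.* Choose $\ell_1<\ell_2<\cdots$ with $a_{\ell_k}\le8^{-k}\Phi(\sigma^2/\ell_k)$. Choose $A_k$ with $\|A_k\|_1=1$ and $\Psi_{\sigma^2/\ell_k}(A_k)\ge\frac12\Phi(\sigma^2/\ell_k)$. Put $w_k=2^{-k}/3$.

Let $g_k$ and $\xi_i^{(k)}$ be as in (14) for $A_k$ and $w_k$. Use the same inputs for all $k$, and make different $k$ conditionally independent given the inputs. Define

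$$g=\sum_kg_k,\qquad y_i=S_{x_i}g+\sum_k\xi_i^{(k)} .$$

The series converge in mean square, and $\mathbb E\|g\|_{\mathcal H}^2=1/3$. For fixed $g$, the sample is i.i.d. from a distribution $\rho_g$ that does not depend on $\ell$. Its noise is conditionally Gaussian with variance at most $\sigma^2/3$. So $\rho_g\in\mathcal P(\nu,c)$ whenever $\|g\|_{\mathcal H}\le1$.

Fix $k$. An observer of the $k$th experiment can simulate all the other components. Hence $f_{\mathbf z}-S(g-g_k)$ is a randomized estimator of $Sg_k$ in that experiment. Set

$$p_k(g)=\mathbb P_{\mathbf z\sim\rho_g^{\ell_k}}\big[\|f_{\mathbf z}-Sg\|_\nu^2\le a_{\ell_k}\big].$$

Proposition 5 gives $\mathbb E\,p_k(g)\le\sqrt{6e}\,2^{-k}$. Thus $\sum_kp_k(g)<\infty$ for almost every $g$. In particular, $p_k(g)\to0$ for some $g$ with $\|g\|_{\mathcal H}\le1$. □

### 5.5. Lower Rate for Least Squares

We construct the kernel of Theorem 4 and then prove its three properties.

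Let $v_0,v_1,\dots$ be an orthonormal basis of $Y$. The direction $v_0$ will be the large task. Let $X$ be the disjoint union of sets $X_j$ with $2^j$ points, $j\ge0$. The measure $\nu$ is uniform on each $X_j$, with total mass $\nu_j$ specified below.

The rows of a Hadamard matrix give real functions $\chi_{j,1},\dots,\chi_{j,2^j}$ that are orthonormal for $\nu$. They have modulus $\nu_j^{-1/2}$ on $X_j$ and vanish elsewhere. Put $d_j=\lfloor2^{pj}\rfloor$ and

$$\varphi_{j,k}^\pm=\chi_{j,k}\,\frac{v_{\lceil k/d_j\rceil}\pm v_0}{\sqrt2},\qquad1\le k\le2^j .$$

Next we arrange these functions in a sequence $(\varphi_n)_{n\ge1}$. Let $q=\lceil1/p\rceil$, $I_0=\{1,2,3\}$, and $I_j=\{2^{j+1},\dots,2^{j+2}-1\}$ for $j\ge1$.

- The functions $\varphi^+_{j,k}$ receive $2^j$ indices in $I_j$.
- The functions $\varphi^-_{j,k}$ receive $2^j$ further indices in $I_{qj}$.
- Each remaining index in $I_j$ is given to a *filler* $\nu_j^{-1/2}\mathbf 1_{X_j}v_m$, with distinct values $m>2^j$.

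The sequence is orthonormal in $L^2$. Let $N_j$ be the finite set of indices $n$ such that $\varphi_n$ is supported on $X_j$. This set does not depend on the masses, so we may define

$$t_n=n^{-b},\qquad\kappa=\sum_{n\ge1}t_n(2-t_n),\qquad\nu_j=\frac1\kappa\sum_{n\in N_j}t_n(2-t_n).$$

In particular,

$$\nu(\{x\})\ge\kappa^{-1}2^{-(j+2)b}\qquad\text{for }x\in X_j. \tag{16}$$

Let $\mathcal H$ be the space of functions $f=\sum_n\theta_n\varphi_n$ with $\|f\|_{\mathcal H}^2=\sum_n\theta_n^2/t_n<\infty$. Then $T\varphi_n=t_n\varphi_n$, and the source condition reads $\sum_n\theta_n^2/t_n^c\le R$. For every $x$,

$$\operatorname{Tr}\big(T_x(2I-T)\big)=\sum_nt_n(2-t_n)\|\varphi_n(x)\|_Y^2=\kappa. \tag{17}$$

Since $t_n\le1$, it follows that $\operatorname{Tr}K(x,x)\le\kappa$. Hypotheses 1 and 2 hold.

*Proof of Theorem 4(i).* The functions $\varphi^+_{j,1},\dots,\varphi^+_{j,d_j}$ all take values parallel to $v_1+v_0$. Proposition 2(i) gives

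$$\Phi(s)\ge\tfrac12\min\big(R\,2^{-(j+2)bc},\ s\,d_j\big)\qquad\text{for all }j. \tag{18}$$

For the upper bound, fix $J$ and define

$$G(x)y=\sum_{n<2^{J+2}}\langle y,w_n(x)\rangle_Y\,\varphi_n. \tag{19}$$

If $\varphi_n=\varphi^+_{j,k}$ with $qj>J$, we take

$$w_n=\varphi^+_{j,k}+\varphi^-_{j,k}=\sqrt2\,\chi_{j,k}\,v_{\lceil k/d_j\rceil}.$$

Such a coefficient is estimated from its small task alone. In all other cases we take $w_n=\varphi_n$.

Let $x\in X_j$ with $j\le J$. The fillers contribute at most $\|y\|_Y^2/\nu_j$ to $\|G(x)y\|_\nu^2$. The other terms contribute at most $2^j\|y\|_Y^2/\nu_j$ if $qj\le J$, and at most $2d_j\|y\|_Y^2/\nu_j$ if $qj>J$. For $j>J$ we have $G(x)=0$. Hence

$$D(G)\le(J+1)+2^{J/q+1}+2\sum_{j\le J}d_j\le C_p\,2^{pJ}.$$

Let $f=\sum_n\theta_n\varphi_n$ satisfy the source condition, and let $\theta^-_{j,k}$ be its coefficient on $\varphi^-_{j,k}$. Then

$$f-\overline Gf=\sum_{n\ge2^{J+2}}\theta_n\varphi_n-\sum_{j\le J<qj}\ \sum_k\theta^-_{j,k}\,\varphi^+_{j,k}.$$

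Every coefficient on the right belongs to an index $n\ge2^{J+2}$. So $\|f-\overline Gf\|_\nu^2\le2R\,2^{-(J+2)bc}$, and

$$\Phi(s)\le2R\,2^{-(J+2)bc}+C_p\,s\,2^{pJ}. \tag{20}$$

Take $2^j\asymp2^J\asymp s^{-1/(bc+p)}$ in (18) and (20). This gives $\Phi(s)\asymp s^{bc/(bc+p)}$ as $s\to0$. The exponent is less than $1$, so the additive term in Theorem 1(ii) is negligible. Theorems 1 and 2 give the claim. □

*Proof of Theorem 4(ii).* We use one random regression problem, on which each monotone algorithm succeeds with exponentially small probability.

*Step 1: the random problem.* For large $\ell$, let $j$ be the largest integer such that

$$\frac{2\sigma^22^j}{\ell}\le R\,2^{-(j+2)bc}, \tag{21}$$

and put $N=2^j$. Then $N\asymp\ell^{1/(bc+1)}$. For $u\in\mathbb R^N$ let $h_u=\sum_ku_k\varphi^+_{j,k}$.

Let $(\zeta,\eta)$ be a standard Gaussian vector in $\mathbb R^N\times\mathbb R^\ell$, independent of $\mathbf x$. Set

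$$\theta=\frac{\sigma}{\sqrt\ell}\,\zeta,\qquad y_i=h_\theta(x_i)+\sigma\eta_iv_0 .$$

If $|\zeta|^2\le2N$, then by (21) the distribution $\rho_\theta$ of $(x_i,y_i)$ given $\theta$ belongs to $\mathcal P(\nu,c)$. By Chebyshev's inequality, this has probability at least $1-2/N$.

Let $\Xi$ be the event that each $x\in X_j$ has empirical frequency between $\frac34\nu(\{x\})$ and $\frac54\nu(\{x\})$. By (16) and (21), $\ell\,\nu(\{x\})\ge c_0N$ for a constant $c_0>0$. Chernoff's bound gives

$$\mathbb P[\Xi^c]\le2Ne^{-c_0N/48}\to0 .$$

From now on we fix $\mathbf x\in\Xi$, and write $\langle f,f'\rangle_{\mathbf x}=\frac1\ell\sum_i\langle f(x_i),f'(x_i)\rangle_Y$.

*Step 2: directions in which the data move against the target.* Let $P_0$ be the projection of $Y$ on $v_0$. Both $P_0h_u$ and $(I-P_0)h_u$ have squared $L^2$ norm $|u|^2/2$. Put

$$\Delta_u=h_u-4P_0h_u=(I-P_0)h_u-3P_0h_u .$$

This function is supported on $X_j$. We have

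$$\|\Delta_u\|_\nu^2=5|u|^2,\qquad\langle h_u,\Delta_u\rangle_{\mathbf x}\le\Big(\frac58-\frac98\Big)|u|^2=-\frac{|u|^2}{2}. \tag{22}$$

Define the injective linear map

$$Lu=\Big(\frac{\sqrt\ell}{\sigma}\,u,\ \Big(-\frac4\sigma\langle h_u(x_i),v_0\rangle_Y\Big)_{i\le\ell}\Big)\in\mathbb R^N\times\mathbb R^\ell .$$

Adding $Lu$ to $(\zeta,\eta)$ changes the regression function by $h_u$, and changes each $y_i$ by $\Delta_u(x_i)$. Moreover,

$$|Lu|^2\le\frac{\ell}{\sigma^2}\Big(1+16\cdot\frac58\Big)|u|^2=\frac{11\,\ell\,|u|^2}{\sigma^2}. \tag{23}$$

*Step 3: the success set is thin.* Fix a monotone algorithm, and let $\delta^2=10^{-5}\sigma^2N/\ell$. Let $\mathcal S$ be the set of pairs $(\zeta,\eta)$ for which $\|f_{\mathbf z}-h_\theta\|_\nu\le\delta$.

Suppose that two points of $\mathcal S$ differ by $Lu$. The corresponding estimators differ by $h_u+\psi$, where $\|\psi\|_\nu\le2\delta$. By (2), (22) and the definition of $\Xi$,

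$$0\le\langle h_u+\psi,\Delta_u\rangle_{\mathbf x}\le-\frac{|u|^2}{2}+\frac54\cdot2\delta\cdot\sqrt5\,|u| .$$

Hence $|u|^2\le125\,\delta^2$. By (23), $|Lu|^2\le1375\,\ell\delta^2/\sigma^2\le0.014\,N$.

Thus $\mathcal S$ meets every translate of the $N$-dimensional space $L\mathbb R^N$ in a set of squared diameter at most $0.014\,N$. Condition on the component of $(\zeta,\eta)$ orthogonal to this space. Proposition 4 then gives

$$\mathbb P[\mathcal S\mid\mathbf x]\le(0.014\,e)^{N/2}\le4^{-N}.$$

*Step 4: conclusion.* Choose $\gamma>0$ so that, for large $\ell$,

$$\exp(\gamma\ell^{1/(bc+1)})\le2^N\qquad\text{and}\qquad\gamma\ell^{-bc/(bc+1)}\le\delta^2 .$$

By a union bound, the probability that some member of $\mathcal M_\ell$ has error at most $\delta$ is at most $\mathbb P[\Xi^c]+2^{-N}$. This tends to zero, and still does so after conditioning on $|\zeta|^2\le2N$. Averaging over $\theta$ produces a distribution $\rho_\theta\in\mathcal P(\nu,c)$ with the required property. □

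*Proof of Theorem 4(iii).* We first show that every member of $\mathcal P(b,c)$ has marginal $\nu$ when $\alpha=\beta=1$.

Let $\nu'$ be a marginal whose operator $T'$ has eigenvalues $n^{-b}$. Then $\operatorname{Tr}T'=\operatorname{Tr}T$ and $\|T'\|_2=\|T\|_2$. Integrating (17) with respect to $\nu'$ and to $\nu$ gives $\operatorname{Tr}(T'T)=\operatorname{Tr}(T^2)$. Hence $\|T'-T\|_2=0$, and the norms of $L^2(\nu)$ and $L^2(\nu')$ agree on $\mathcal H$. The space $\mathcal H$ contains every $\chi_{j,k}v_0$, and so every $\mathbf 1_{\{x\}}v_0$. Therefore $\nu'=\nu$.

For the upper bound we use the estimator $\frac1\ell\sum_iG(x_i)y_i$, with $G$ as in (19). It takes values in $\mathcal H$, so its excess risk over $f_{\mathcal H}$ is its squared $L^2$ distance from $f_{\mathcal H}$. Each $w_n$ belongs to $\mathcal H$, and $f_\rho-f_{\mathcal H}$ is orthogonal to $\mathcal H$ in $L^2$. The estimator therefore has mean $\overline Gf_{\mathcal H}$.

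By (3), $\mathbb E[\|y\|_Y^2\mid x]\le2\Sigma^2+2\kappa^cR$. The computations in (8) and (20) now give the rate $\ell^{-bc/(bc+p)}$.

For the lower bounds, take $\sigma=\min(M,\Sigma)/2$. The distributions used in Theorem 2 and in part (ii) have conditionally Gaussian noise and satisfy $f_\rho=f_{\mathcal H}$. By Remark 1 they belong to $\mathcal P(b,c)$. □

## 6. Conclusion

For a bounded operator-valued kernel and a regression function satisfying a source condition, the smoothing dimension determines the minimax rate under noise of bounded variance. For kernels of bounded trace this rate can be reached without knowing the marginal, up to a term of order $(\log\ell/\ell)^c$.

With a fixed finite number of outputs and polynomially decaying eigenvalues, these results return the classical rate. With infinitely many outputs, the spectrum no longer determines the rate. There are then kernels for which the unweighted empirical square loss cannot be made optimal by any regularization.

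Several questions remain open.

- The algorithm (6) uses $c$, $R$ and $\sigma$. We have not studied adaptation to them, nor its computational cost.
- We do not know whether Hypothesis 2 can be dropped when the marginal is unknown.
- Apart from Theorem 4(iii), we have assumed $f_\rho\in\mathcal H$. The minimax rate for estimating $f_{\mathcal H}$ with a general kernel is not determined here.
- Theorem 4 is a construction with an atomic marginal. It would be useful to characterize the pairs of kernel and marginal for which some least-squares algorithm is optimal.

## References

[1] B. Adcock, G. Maier, and R. Parhi, Towards sharp minimax risk bounds for operator learning, arXiv:2512.17805.

[2] L. Birgé and P. Massart, Rates of convergence for minimum contrast estimators, *Probab. Theory Related Fields* **97** (1993), 113–150.

[3] A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, *Found. Comput. Math.* **7** (2007), 331–368.

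[4] P. Cembranos and J. Mendoza, *Banach Spaces of Vector-Valued Functions*, Lecture Notes in Mathematics, Vol. 1676, Springer, Berlin, 1997.

[5] S. Chatterjee, A new perspective on least squares under convex constraint, *Ann. Statist.* **42** (2014), 2340–2381.

[6] D. L. Donoho, R. C. Liu, and B. MacGibbon, Minimax risk over hyperrectangles, and implications, *Ann. Statist.* **18** (1990), 1416–1437.

[7] R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: A Bayesian Cramér–Rao bound, *Bernoulli* **1** (1995), 59–79.

[8] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, New York, 2002.

[9] L. D. Hoang, S. Wang, and J. Zech, Minimax operator learning for holomorphic maps between Hilbert spaces, arXiv:2610.07295.

[10] D. Hsu, S. M. Kakade, and T. Zhang, Tail inequalities for sums of random matrices that depend on the intrinsic dimension, *Electron. Commun. Probab.* **17** (2012), no. 14.

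[11] A. Juditsky and A. Nemirovski, Near-optimality of linear recovery from indirect observations, *Math. Stat. Learn.* **1** (2018), 171–225.

[12] Z. Li, D. Meunier, M. Mollenhauer, and A. Gretton, Optimal rates for regularized conditional mean embedding learning, arXiv:2208.01711.

[13] Z. Li, D. Meunier, M. Mollenhauer, and A. Gretton, Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm, *J. Mach. Learn. Res.* **25** (2024); arXiv:2312.07186.

[14] D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton, and Z. Li, Optimal rates for vector-valued spectral regularization learning algorithms, arXiv:2405.14778.

[15] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.

[16] R. Pathak, M. J. Wainwright, and L. Xiao, Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints, *Ann. Statist.* **52** (2024).

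[17] M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, *Problems Inform. Transmission* **16** (1980), 120–133.

[18] A. Prasadan and M. Neykov, Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint, arXiv:2406.05911.

[19] S. Zhang, X. Wang, and F. Lu, Minimax rates for learning kernels in operators, arXiv:2502.20368.
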